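# Which Taxonomies Admit Globally Complete Inference Rules for Probabilistic Deduction over Conjunctive Events?

Claude

*Autonomous unpublished manuscript*

## Abstract

Inference rules with a bounded number of probabilistic premises are known to be globally incomplete for taxonomic and probabilistic knowledge-bases over conjunctive events. We determine which taxonomies are responsible, assuming that intermediate results are also over conjunctive events. Let $w$ be the width of a taxonomy's concept lattice, and let $h$ be the largest number of branching concepts on a chain. If $w$ and $h$ are bounded on a class of taxonomies, then one finite system of rules is globally complete for the whole class, whatever the probabilistic knowledge. Otherwise, for every $\varepsilon\in(0,1/2)$, every sound system with boundedly many premises returns only intervals containing $[\varepsilon,1-\varepsilon]$ on some instance whose tight answer lies in $[0,\varepsilon]$. For every taxonomy with $h\ge1$, the number of premises needed for global completeness is $\Omega(\sqrt w+h)$ and $O(w^{5/2}h)$. As functions of $w$ and $h$, both bounds are optimal up to constant factors.

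## 1 INTRODUCTION

Many knowledge-bases have a stable part and a changing part. The stable part is a taxonomy, which says, for instance, that two diseases exclude each other. The changing part consists of intervals for conditional probabilities. Further intervals can be deduced globally by linear programming, or locally by iterating inference rules (see [1], [5], and [6]).

Lukasiewicz [8], [9] gave locally complete inference rules for conjunctive events under taxonomic knowledge. He also proved that no system of rules with at most $k$ probabilistic premises is globally complete. His counterexample has at least $k+2$ mutually exclusive events. Their probabilities must be added in one step, because no conjunctive event can store a partial sum.

In this argument, the taxonomy is chosen after the rules. In an application, the taxonomy usually comes first. We therefore ask: *how many premises does a given taxonomy require, and for which taxonomies does a bounded number suffice?* One might hope that a binary hierarchy is harmless, since it has names for partial sums. One might hope the same of a taxonomy with no large set of incomparable concepts. Both hopes turn out to be false.

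The completeness results known to us restrict the probabilistic knowledge instead, to a small fragment [5] or to trees of point probabilities [10]. Atserias, Balcázar, and Piceno [2] characterize entailment from any number of premises under background implications, where all formulas share one lower bound. They study when an entailment holds, whereas we study when it can be divided into small steps. Axiomatizations with at most $k$ premises are a classical topic in database theory [3]. To our knowledge, taxonomies have not been classified in this way.

This paper makes three contributions, all for conjunctive events. First, we give globally complete rules whose number of premises depends only on the width and the branching depth of the taxonomy, and not on its size. Second, we show that if either parameter is unbounded, then rules with boundedly many premises can give nearly vacuous answers, however long they are iterated. Third, we find the best upper and lower bounds on the number of premises in terms of the two parameters, up to constant factors.

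Section 2 fixes the notation, and Section 3 gives examples. Section 4 states the results, which are proved in Sections 5 to 7. Sections 8 and 9 discuss and summarize them.

## 2 TECHNICAL PRELIMINARIES

We use the framework of [8]. A *conjunctive event* is $\bot$, $\top$, or a conjunction of members of a finite set of basic events. All events in this paper are conjunctive. An interpretation $Pr$ is a probability distribution on the truth assignments, or *worlds*. It satisfies the *taxonomic formula* $C\to D$ iff $Pr(C)=Pr(CD)$. It satisfies the *probabilistic formula* $(H|G)[u_1,u_2]$ iff
$$u_1Pr(G)\le Pr(GH)\le u_2Pr(G).$$

A *taxonomy* $TKB$ is a satisfiable set of taxonomic formulas. Let $PKB$ be a finite set of probabilistic formulas, and let $KB=TKB\cup PKB$. The *tight answer* to the query $(H|G)$ is the least interval containing $Pr(GH)/Pr(G)$ for all models of $KB$ with $Pr(G)>0$. It is $[1,0]$ if there is no such model.

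As in [8], $KB$ is *consistent* if it entails $G\to\bot$ for no $(H|G)[u_1,u_2]\in PKB$. It is *coherent* if, in each of these formulas, $u_2=0$ iff $TKB\models GH\to\bot$, and $u_1=1$ iff $TKB\models G\to H$.

A *$k$-derivation* is a finite sequence of probabilistic formulas, each of which belongs to $PKB$ or is a logical consequence of $TKB$ and at most $k$ earlier ones. This covers every sound system of rules that deduce probabilistic formulas from at most $k$ probabilistic premises. The *premise number* $\kappa$ of $TKB$ is the least $k\ge1$ such that, for every $PKB$, the tight answer to every query is $k$-derivable.

A *concept* is a conjunctive event that is satisfiable under $TKB$, taken up to equivalence under $TKB$. Let $P$ be the set of concepts, with $C\le D$ iff $TKB\models C\to D$. Then $P\cup\{\bot\}$ is a lattice whose meet is conjunction. We write $C\sqcup D$ for the join, which is in general weaker than the disjunction.

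The *children* of a concept are the maximal concepts strictly below it, and it is a *parent* of each of them. It is *branching* if it has at least two children. We use three parameters:

- the *width* $w$, the largest size of an antichain in $P$;
- the *branching depth* $h$, the largest number of branching concepts on a chain;
- the *degree* $d$, the largest number of children of a concept.

If $h=0$, then $P$ is a chain. Otherwise there are at most $d^h$ maximal chains, so
$$2\le d\le w\le d^h. \tag{1}$$

The worlds permitted by $TKB$, read as sets of basic events, are closed under intersection. Hence each concept has a least world, and this gives a bijection between concepts and permitted worlds. The least world of $D$ satisfies $C$ iff $D\le C$. Thus the models of $TKB$ are the normalized *mass functions* $m:P\to\mathbb R_{\ge0}$, and the probability of $C$ is
$$p(C)=\sum_{D\le C}m(D).$$
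All our inequalities are homogeneous, so we usually omit the normalization.

Every nonempty finite poset with binary joins occurs as $P$. To see this, take its elements as basic events and permit exactly the worlds $\{D\mid D\ge C\}$. They are closed under intersection and hence definable by taxonomic formulas.

A *pair* $(X,Y)$ consists of concepts $X<Y$. Its *value* is $p(X)/p(Y)$, defined when $p(Y)>0$. The formula $(H|G)[u_1,u_2]$ restricts the value of the pair $(GH,G)$, unless $GH\in\{\bot,G\}$. In that case we call it *degenerate*, and it is either vacuous or says $p(G)=0$.

A *link* is an inequality $a\,p(X)\ge b\,p(Y)$, where $a,b\ge0$ and the concepts $X,Y$ are comparable or equal. Under $TKB$, a link is vacuous, bounds the value of a pair, or says $p(Y)=0$. So each link is equivalent to one probabilistic formula. Conversely, each probabilistic formula is equivalent to two links.

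## 3 EXAMPLES

Table 1 lists five families of medical taxonomies. By *$n$ grades* we mean basic events $G_1,\dots,G_n$ with $G_{i+1}\to G_i$. The last column follows from the results of Section 4.

Table 1: Premise Numbers

| | Taxonomy | $w$ | $h$ | $\kappa$ |
|---|---|---|---|---|
| (a) | $n$ grades | $1$ | $0$ | $\le2$ |
| (b) | three exclusive diseases with $n$ grades each | $3$ | $1$ | $O(1)$ |
| (c) | $n$ exclusive diseases | $n$ | $1$ | $\Omega(n)$ |
| (d) | a binary hierarchy that splits off one of $n$ diseases at a time | $n$ | $n-1$ | $\Omega(n)$ |
| (e) | $n$ grades and one logically unrelated symptom | $2$ | $n$ | $\Theta(n)$ |

Family (c) is the counterexample of [8]. Family (d) shows that arranging its events in a binary hierarchy does not repair it. Families (a) and (e) show that one additional basic event can turn a harmless family into one on which every system with boundedly many premises fails.

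## 4 THE CLASSIFICATION

**Theorem 4.1** *If $h=0$, then $\kappa\le2$. If $h\ge1$, then*
$$\max(\sqrt w/4,\;h/68)\;\le\;\kappa\;\le\;9\,w^{5/2}h.$$

An incomplete system might still approach the tight answer under iteration. The next theorem excludes this when $d$ or $h$ is large.

**Theorem 4.2** *Let $k\ge1$ and $0<\varepsilon<1/2$. Let $TKB$ satisfy $d\ge k/\varepsilon+1$ or $h\ge17k/\varepsilon^2$. Then there are a coherent and consistent $KB=TKB\cup PKB$ and a query whose tight answer lies in $[0,\varepsilon]$, while every $k$-derivable interval for it contains $[\varepsilon,1-\varepsilon]$.*

**Theorem 4.3** *For all $w,h\ge1$, among the taxonomies of width $\Theta(w)$ and branching depth $\Theta(h)$, there is*

*a) one with $\kappa=O(\sqrt w+h)$, and*

*b) one with $\kappa=\Omega(w^{5/2}h)$.*

*All implied constants are absolute.*

**Corollary 4.4** *For every class of taxonomies, exactly one of the following holds.*

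*a) Width and branching depth are bounded, and one finite system of locally complete inference rules is globally complete for all taxonomies of the class and all probabilistic knowledge-bases.*

*b) For all $k\ge1$ and $0<\varepsilon<1/2$, the conclusion of Theorem 4.2 holds for some taxonomy of the class.*

**Proof.** If $w$ or $h$ is unbounded, then so is $d$ or $h$ by (1), and Theorem 4.2 applies. Otherwise, Theorem 4.1 bounds all premise numbers by one $k$. Take the rules that deduce the tight answer to a query from at most $k$ formulas. They simulate every $k$-derivation.

These rules have a finite description of the same kind as those in [8]. Each mentions at most $2k+2$ events. By the least-world property, the satisfiable Boolean combinations of these events are determined by finitely many tests $TKB\models C\to D$, where $C$ is a conjunction of some of them and $D$ is one of them or $\bot$. Given the outcomes, the tight bounds are optima of linear programs whose size is bounded in terms of $k$. They are therefore piecewise rational functions of the input bounds, with finitely many pieces. □

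## 5 GLOBALLY COMPLETE INFERENCE RULES

We prove the upper bounds of Theorem 4.1. By inclusion and exclusion, $m(C)$ is a linear form in the probabilities of $C$ and of conjunctions of its children. If $C$ is not branching, then $m(C)\ge0$ is a link. We first show that the remaining forms involve few concepts.

**Lemma 5.1** *The forms $m(C)$ with $C$ branching together involve at most $2\sqrt3\,w^{3/2}h$ concepts.*

**Proof.** Let $r$ be the number of branching concepts, and let $e$ be the sum of their numbers of children. A concept involved in one of the forms is branching, is a child of a branching concept, or is a meet of strictly larger concepts. In the last case it has at least two parents. Counting parent-child pairs in two ways gives
$$\sum_{C\ne\top}(\#\text{parents}(C)-1)=1+\sum_C(\#\text{children}(C)-1)\le e-r,$$
since some concept has no children. So at most $r+e+(e-r)=2e$ concepts are involved.

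By Dilworth's theorem [4], $P$ can be partitioned into $w$ chains. The children of a branching concept $C$ lie on distinct chains. Let $S_C$ be the set of these chains. Suppose that $S_C$ and $S_{C'}$ share three chains. On two of them, the children of one concept, say $C$, are below or equal to those of the other. Since $C$ is the join of any two of its children, $C\le C'$.

Hence the sets $S_C$ of an antichain of branching concepts pairwise share at most two chains. We count as in [7]. Let $I\le w^2$ be the total size of these sets, and let $n_i$ be the number of them that contain chain $i$. Then
$$I^2/w\le\sum_i n_i^2\le I+2w^2\le3w^2.$$
The branching concepts split by height into $h$ antichains. Thus $e\le\sqrt3\,w^{3/2}h$. □

Fix $PKB$. Let $\Lambda$ consist of the links of $PKB$, all links $p(C)\ge0$, and the links $m(C)\ge0$ for nonbranching $C$. The next lemma uses the known description of two-variable systems by walks and cycles [12], which also underlies the generalized Bayes rule of [1]. The width controls how much of a walk must be handled in one step.

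**Lemma 5.2** *Let $X,Y$ be arbitrary concepts, and let $a,b\ge0$. If $a\,p(X)\ge b\,p(Y)$ is a nonnegative combination of $\Lambda$, then it follows under $TKB$ from fewer than $2w$ links, each of which is $2w$-derivable.*

**Proof.** We may assume $b>0$. For each link $p(V)\ge\gamma\,p(U)$ of $\Lambda$ with $\gamma>0$, draw an arc from $U$ to $V$ with *gain* $\gamma$. Represent $p(U)\le0$ by a loop of gain $2$. The gain of a walk is the product of the gains of its arcs.

Consider a walk $V_0,V_1,\dots$ with at least $2w$ arcs. Two of $V_0,V_2,\dots,V_{2w}$ are comparable or equal. One step with at most $2w$ premises replaces the segment between them by a single link of the same gain. So every walk can be shortened to fewer than $2w$ derivable links, keeping its ends and its gain.

Suppose that a cycle of gain greater than $1$ is reachable from $Y$, and let $V$ lie on it. The shortened cycle yields $p(V)=0$. Going backwards with two premises at a time, we derive $p(Y)=0$. This link suffices.

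Otherwise, let $z(V)$ be the largest gain of a walk from $Y$ to $V$, or $0$ if there is none. The vector $z$ satisfies $\Lambda$, and $z(Y)=1$. Hence $a\,z(X)\ge b$. So some walk from $Y$ to $X$ has gain at least $b/a$, and we shorten it. □

**Proof of the upper bounds in Theorem 4.1.** It suffices to derive every entailed link $g\ge0$, since two links can be merged in one further step. By Farkas' lemma (see [11] for the polyhedral facts used here),
$$g=f+\sum_{C\text{ branching}}\lambda_C\,m(C),$$
where $\lambda_C\ge0$ and $f$ lies in the cone generated by the forms of $\Lambda$. If $h=0$, then $g=f$ and $w=1$, so Lemma 5.2 gives $\kappa\le2$.

In general, $f$ involves only the set $E$ consisting of the concepts of Lemma 5.1 and the at most two concepts of $g$. Each form of $\Lambda$ has at most one positive and one negative coefficient. Fourier–Motzkin elimination of the variables outside $E$ preserves this property. So $f$ is a sum of such forms over $E$, each in the cone of $\Lambda$. By Carathéodory's theorem, $|E|$ of them suffice.

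Apply Lemma 5.2 to each of these forms. Then $g\ge0$ follows in one step from $TKB$ and at most $2w|E|$ derived links. As $w\ge2$,
$$\kappa\le2w\,(2\sqrt3\,w^{3/2}h+2)\le9\,w^{5/2}h.\qquad\square$$

## 6 GLOBAL INCOMPLETENESS

### 6.1 Two Tools

Let $Q\subseteq P$ be nonempty and closed under joins. Let $C^\circ$ be the largest member of $Q$ with $C^\circ\le C$, or $\bot$ if there is none. For each concept $C\notin Q$, let $F_Q$ contain $(C^\circ|C)[1,1]$ if $C^\circ\ne\bot$, and $(C|\top)[0,0]$ otherwise.

The models of $F_Q$ are exactly the mass functions *on $Q$*, that is, those that vanish outside $Q$. They satisfy $p(C)=p(C^\circ)$. So on $Q$, every formula either restricts a pair of $Q$ or acts as a degenerate formula. In this section, all probabilistic knowledge-bases are first built in the form $F_Q\cup\Gamma$, and pairs and mass functions are taken on $Q$.

Suppose that $\Gamma$ has a model with $p>0$ on $Q$. Call a value of a pair *possible* if it occurs in some model of $\Gamma$. By convexity, the possible values form an interval. We assign to certain pairs one *decoy value* each. A *witness* for a set of pairs is a mass function that gives each of them its decoy value if it has one, and a possible value otherwise.

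**Lemma 6.1** *Suppose that no formula of $\Gamma$ excludes the decoy value of its pair. Suppose also that any $k$ pairs, together with any one pair that has a decoy value, have a witness. Then no $k$-derivable formula excludes the decoy value of its pair.*

**Proof.** We use induction along the derivation. For a step whose conclusion concerns a pair with a decoy value, take a witness for that pair and the pairs of the premises. By soundness, the premises admit all possible values, and degenerate premises are vacuous. By induction, they admit the decoy values. So the witness satisfies the premises, and hence the conclusion. □

### 6.2 Proof of Theorem 4.2

In each of three cases, we find a pair $(S,V)$ such that all normalized models have $p(S)<\varepsilon\,p(V)$, while Lemma 6.1 protects a decoy value of at least $1-\varepsilon$. A derivable interval for $(S|V)$ contains this decoy value and a possible value, so it contains $[\varepsilon,1-\varepsilon]$. We arrange coherence at the end.

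**Case 1: $d\ge k/\varepsilon+1$.** This case adapts the example of [8]. Let $V$ have the children $S,B_1,\dots,B_q$, where $q=d-1$. Let $Q$ consist of $V$ and these children. Choose $\eta$ with $1-\varepsilon<q\eta<1$, and let $\Gamma$ say $p(B_i)\ge\eta\,p(V)$ for all $i$. The greatest possible value of $(S,V)$ is $1-q\eta<\varepsilon$.

Give $(S,V)$ the decoy value $1-k\eta\ge1-\varepsilon$. A witness puts mass $\eta$ on exactly $k$ of the $B_i$, including all that occur in the given pairs, and mass $1-k\eta$ on $S$.

The same construction protects an impossible value whenever $q>k$. So every taxonomy satisfies
$$d\le\kappa+1. \tag{2}$$

For the other two cases, let $h\ge17k/\varepsilon^2$ and $q=\lceil5k/\varepsilon^2\rceil$. Then $h\ge3q+3$. Take a maximal chain with branching concepts $C_1<\dots<C_h$. Let $A_i$ be the child of $C_i$ on this chain, and let $B_i$ be another child. Then $C_i\le A_j$ and $B_j\not\le C_i$ for $i<j$. Since $B_j$ is a child of $C_j$,
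$$X\le C_j\quad\text{implies}\quad X\sqcup B_j\in\{B_j,C_j\}. \tag{3}$$

**Case 2: $B_1,\dots,B_{q+1}$ are pairwise incomparable.** Let
$$Q=\{B_1,\dots,B_{q+1}\}\cup\{C_2,\dots,C_{2q+1}\}.$$
By (3), $Q$ is closed under joins. The $B_i$ are its minimal elements. Put $S=B_{q+1}$, $V=C_{q+1}$, and $U_i=C_{q+1+i}$ for $1\le i\le q$. In $Q$, the concept $S$ is comparable only with $V$ and the $U_i$.

Let $\eta=\varepsilon/(2k)$ and $M=2q$. Let $\Gamma$ say, for $1\le i\le q$,
$$p(U_i)\ge M^i\,p(S),\qquad p(B_i)\ge\eta M^{-i}p(U_i).$$
Every normalized model has $p(U_q)=1$, and so $p(V)>0$. It also has $p(B_i)\ge\eta\,p(S)$ for $i\le q$. Hence $p(S)\le p(V)/(1+q\eta)<\varepsilon\,p(V)$.

For $1\le j\le q$, let $\sigma_j$ put mass $\eta/q$ on each of $B_1,\dots,B_q$, and an additional mass $\eta$ on $B_j$. Its total mass is $2\eta$. We use two kinds of models of $\Gamma$:

- The model $m_S$ puts $1$ on $S$, $\eta$ on each of $B_1,\dots,B_q$, and masses on the $U_i$ such that $p(U_i)=M^i$. It has $p>0$ on $Q$.
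- The model $m_j$ is $\sigma_j$ plus a mass on $U_j$ such that $p(U_j)=M^j$. Here $\Gamma$ demands mass $\eta$ on $B_j$ and at most $\eta/M$ on each other $B_i$, which $\sigma_j$ provides.

Give $(S,V)$ the decoy value $1/(1+\varepsilon)\ge1-\varepsilon$. Given $k$ pairs, choose $J\subseteq\{1,\dots,q\}$ of size $k$ that contains each $j$ for which $U_j$ is the larger concept of a given pair. Let $\sigma=\sum_{j\in J}\sigma_j$, which has total mass $\varepsilon$.

Let $m$ be $\sigma$ plus mass $1$ on $S$ plus masses on the $U_i$ such that $p(U_i)=M^i$. It gives $(S,V)$ its decoy value. Let $m'$ be $\sigma$ plus mass $1$ on $V$. This is a model of $\Gamma$, since it has $p(S)=0$, $p(U_i)\le2$, and $p(B_i)\ge\eta/q=2\eta/M$ for $i\le q$. Every other given pair $(X,Y)$ has a possible value in $m$:

- If $Y\le V$, then $X\ne S$, and the value is that in $m'$.
- If $Y=U_j$ and $X$ is $S$ or some $U_i$, then the value is that in $m_S$.
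- If $Y=U_j$ and $S\ne X\le V$, then the value lies between those in $m_j$ and $m'$.

So $m$ is a witness.

**Case 3: $B_i\le B_j$ for some $i<j\le q+1$.** Put $O=B_i$, $S=C_{j+2q+1}$, and $V=C_{j+2q+2}$. Keep the triples $(A_l,B_l,C_l)$ with $l=j,j+2,\dots,j+2q$, and renumber them $0,\dots,q$. Now $O<A_0$, $O<B_0$, and $C_{i-1}<A_i$ for $1\le i\le q$. Let $Q$ consist of $O,S,V$ and these triples. It is closed under joins by (3).

Let $\beta=1/(2k+3)$, so that $q\beta\ge1$. The large constants $M$ and $K$ are fixed below. Let $\Gamma$ say, for $1\le i\le q$,
$$p(A_i)\ge M\,p(C_{i-1}),\qquad p(B_i)\ge\beta M^i\,p(S)/K,\qquad p(A_iB_i)\le p(B_i)/2,$$
and also
$$p(A_0),\,p(B_0)\ge p(C_q)/(2M^q),\qquad p(O)\le p(V)/K.$$

Write $y_i=p(C_i)/M^i$. We always have $p(C_i)\ge p(A_i)+p(B_i)-p(A_iB_i)$, and on $Q$ we have $p(A_0B_0)=p(O)$. So every model satisfies
$$y_i\ge y_{i-1}+\beta\,p(S)/(2K)\quad(1\le i\le q),\qquad y_0\ge y_q-p(V)/K.$$
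Adding these inequalities gives $p(S)\le2p(V)/(q\beta)$. Here $2/(q\beta)\le10k/q<\varepsilon$, and normalized models have $p(V)=1$.

We now build models and witnesses from parameters $y_0,v$ and $b_1,\dots,b_q>0$ that satisfy $1\le v\le y_0/2$ and $\sum_i b_i\le v$. Put $y_i=y_0+b_1+\dots+b_i$. Assume $Mb_i\ge2y_q$ for all $i$, and $K\ge M^qy_q$. Table 2 defines a mass function on $Q$. In it, $t_i=p(A_iB_i)$ is determined by the masses on $O$ and the earlier triples.

Table 2: Mass Functions for Case 3 ($1\le i\le q$)

| Concept | $m$ | $p$ |
|---|---|---|
| $O$ | $v$ | $v$ |
| $A_0$, $B_0$ | $y_q/2-v$ | $y_q/2$ |
| $C_0$ | $y_0-y_q+v$ | $y_0$ |
| $A_i$ | $(M-1)M^{i-1}y_{i-1}$ | $M^iy_{i-1}$ |
| $B_i$ | $M^ib_i-t_i$ | $M^ib_i$ |
| $C_i$ | $t_i$ | $M^iy_i$ |
| $S$ | $K-M^qy_q$ | $K$ |
| $V$ | $K(v-1)$ | $Kv$ |

We have $t_i\le p(C_{i-1})\le M^ib_i/2$. So all masses are nonnegative, and $p(A_iB_i)\le p(B_i)/2$ holds. If all $b_i$ equal $\beta$, we obtain a model of $\Gamma$ with $p>0$ on $Q$.

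Assign decoy values to the pairs with one concept in $\{O,V\}$ and the other in $\{S,B_1,\dots,B_q\}$. These values are read off the last column with $v=1$ and $b_i=\beta$. In particular, $(S,V)$ has the decoy value $1$. The only formulas of $\Gamma$ that may concern such a pair are $p(A_iB_i)\le p(B_i)/2$, on the pair $(O,B_i)$. They admit its decoy value $1/(M^i\beta)$.

Given $k+1$ pairs, let $b_i=\beta$ if $B_i$ occurs in them, and $b_i=\beta/q$ otherwise. Then $\sum_ib_i\le(2k+3)\beta=1$. The intended witness uses these $b_i$ with $v=1$ and $y_0=3q\beta$.

We compare it with two models, both with $v=q\beta$ and all $b_i=\beta$. The first has $y_0=2q\beta$, and the second has a very large $y_0$. In the first model, $y_j$ and $y_j/v$ are at most as large as in the intended witness, and $y_i/y_j$ for $i>j$ is at least as large. In the second model, as $y_0$ grows, $y_j$ and $y_j/v$ tend to infinity, while $y_i/y_j$ tends to $1$. So for a suitable $y_0$, all these quantities of each of the finitely many intended witnesses lie between those of the two models. None of these choices depends on $M$ or $K$. We now fix $M$, and then $K$, large enough for all of them.

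Each given pair with a decoy value receives that value. Each other given pair either has the same value as in the two models, or its value is a fixed multiple of $y_j$, $y_j/v$, $y_i/y_j$, or the reciprocal of one of these. It thus lies between two possible values. So we have a witness.

**Coherence and consistency.** In each case, drop from $F_Q\cup\Gamma$ the formulas that are vacuous under $TKB$. Widen each remaining interval by $\theta>0$ on both sides, within $[0,1]$. The result is coherent. It is consistent, as a model with $p>0$ on $Q$ shows.

The normalized mass functions on $P$ with $p(S)\ge\varepsilon\,p(V)$ form a compact set. This set contains no model for $\theta=0$, and hence none for small $\theta$. Finally, each widened formula follows from the original one, so no new formula becomes $k$-derivable. □

### 6.3 Proof of the Lower Bound in Theorem 4.1

Letting $\varepsilon$ approach $1/2$ in Theorem 4.2 gives $h\le68\kappa$. For the width, (1) and (2) would yield only a roughly logarithmic bound, so we need another construction.

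**Lemma 6.2** *For every concept $T\ne\top$, the width of $\{C\in P\mid C\le T\}$ is at most $8\kappa$.*

**Proof.** Let $W$ be a largest antichain of this set, and suppose that $n=|W|>8k$. We show $\kappa>k$. Let $Q$ consist of $\top$ and the joins of all nonempty subsets of $W$. Let $V\le T$ be the join of $W$. For $C\in Q\setminus\{\top\}$, put $W_C=\{B\in W\mid B\le C\}$.

We claim that some $R\subseteq W$ is not a union of at most $k$ sets $W_C$. By Dilworth's theorem, partition $Q\setminus\{\top\}$ into $n$ chains. Choose $R$ uniformly at random. Let $N_i$ be the largest size of a set $W_C\subseteq R$ with $C$ on chain $i$, or $0$ if there is none. The sets on a chain are nested, so $N_i\ge j$ has probability at most $2^{-j}$. Thus $\max(N_i-2,0)$ has expectation at most $1/4$. If $R$ is a union of at most $k$ sets $W_C$, they can be taken from distinct chains, and
$$|R|\le2k+\sum_i\max(N_i-2,0).$$
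If this held for every $R$, taking expectations would give $n/2\le2k+n/4$, contrary to $n>8k$.

Fix such an $R$. It is neither empty nor equal to $W$. Let $\Gamma$ say
$$p(B)\ge p(\top)/(2n)\quad(B\in R),\qquad p(B)\ge p(V)/n\quad(B\in W\setminus R).$$
The members of $W$ are minimal in $Q$, so $p(V)\ge\sum_{B\in W}p(B)$. Hence $\Gamma$ entails $p(V)\ge p(\top)/2$. Equality holds in the model $m_0$ with mass $1$ on each member of $W$ and mass $n$ on $\top$.

We show by induction that if $W_C\not\subseteq R$, then every $k$-derivable lower bound for $(C,\top)$ is smaller than its value $|W_C|/(2n)$ in $m_0$. Taking $C=V$ then proves the lemma. The assertion holds for the formulas of $\Gamma$.

Consider a step. By the choice of $R$, some $B^*\in R$ lies in no set $W_C\subseteq R$ for which a premise concerns $(C,\top)$. For small $\delta>0$, change $m_0$ as follows. Add $\delta$ to each member of $R\setminus\{B^*\}$, and subtract $(|R|-1)\delta$ from $B^*$. Then raise the mass of $\top$ until $p(\top)=2n(1+\delta)$.

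The resulting mass function $m_\delta$ becomes a model of $\Gamma$ when the mass of $\top$ is removed. So it satisfies all premises on pairs that do not contain $\top$. A premise on $(C,\top)$ with $W_C\subseteq R$ holds, because the value is the same as in $m_0$. If $W_C\not\subseteq R$, then the value of $(C,\top)$ is strictly below its value in $m_0$ and tends to it as $\delta\to0$. By induction and soundness, premises on these pairs hold for small $\delta$. So $m_\delta$ satisfies the conclusion, which proves the assertion. □

Apply Lemma 6.2 to the children of $\top$. With (2), we get $w\le8\kappa d\le8\kappa(\kappa+1)\le16\kappa^2$. This completes the proof of Theorem 4.1. □

## 7 OPTIMALITY OF THE BOUNDS

**Proof of Theorem 4.3 a).** Let $r=\lceil\sqrt w\rceil$. Below $\top$, place $r+1$ mutually incomparable components with greatest elements $T_0,\dots,T_r$. Each of $T_1,\dots,T_r$ has $r$ childless children. Component $0$ is a stack of $h$ four-element diamonds, in which the top of each is the bottom of the next. The width is $r^2+2$, and the branching depth is $h+1$. Each component has at most $s=\max(r+1,3h+1)$ concepts.

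Apart from $\top$, every link involves only one component. Also, $m(\top)=p(\top)-\sum_ip(T_i)$. By Farkas' lemma, an entailed link $g\ge0$ satisfies
$$g=\lambda\,m(\top)+\sum_if_i,$$
where $\lambda\ge0$ and $f_i$ is a nonnegative combination of the given links and the masses of component $i$. By Carathéodory's theorem, $f_i\ge0$ follows from at most $s+1$ given formulas.

Except for the component of $g$, the form $f_i$ involves only $T_i$ and $\top$. So $f_i\ge0$ is a link or is trivial. We derive these $r$ inequalities first, and then $g\ge0$. Thus $\kappa\le r+s+1=O(\sqrt w+h)$. □

**Proof of Theorem 4.3 b).** Choose a prime $q=\Theta(\sqrt w)$ and a projective plane of order $q$. It has $n=q^2+q+1$ points and $n$ lines.

*The taxonomy.* A *block* is the following poset. For each point $a$, the $q+1$ flags $(a,L)$, where $L$ is a line through $a$, form a chain in any order. Each line $L$ is placed above its flags $(a,L)$. Stack $h$ blocks as
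$$T_0<\text{block }1<T_1<\dots<\text{block }h<T_h<\top.$$
Let $\Phi_j$ be the set of the $nq$ flags of block $j$ that are not greatest in their chain. Let $\Phi=\bigcup_j\Phi_j$.

Below $\top$, add chains $F_1,\dots,F_n$, where $F_i$ has one element $f_i$ for each $f\in\Phi$, and add $F_{n+1}=\{Z\}$. Put $F_1$ below $T_0$. For odd $i$, put all of $F_i$ below $F_{i+1}$ and, if $i>1$, below $F_{i-1}$. Write $f_0=f$ and $f_{n+1}=Z$. In the *sequence* $f_0,\dots,f_{n+1}$, exactly the consecutive terms are comparable.

The minimal upper bound of two incomparable elements is unique: it is a line, some $T_j$, the least element of some $F_i$, or $\top$. So this is the concept poset of a taxonomy. Its width lies between $n$ and $3n+1$, and its branching depth is $2h+1$.

With $c=nq-n+1>0$, we have
$$m(T_j)=p(T_j)-\sum_{L\text{ in block }j}p(L)+\sum_{f\in\Phi_j}p(f)-c\,p(T_{j-1}). \tag{4}$$
Indeed, on the right side, the mass of a line is counted $1-1$ times. The mass of the $i$-th flag from the top of a chain is counted $1-i+(i-1)$ times. A mass below the block is counted $1-n+nq-c$ times.

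*The probabilistic knowledge.* Let $p_0$ come from mass $0$ on $T_1,\dots,T_h$ and mass $1$ on all other concepts. For comparable $X,Y$, write $X\preceq Y$ for the link $p(X)/p_0(X)\le p(Y)/p_0(Y)$. Let $PKB$ consist of
$$T_h\preceq\top,\qquad\top\preceq T_0,\qquad\top\preceq L,\qquad f_i\preceq f_{i+1}$$
for all lines $L$, all $f\in\Phi$, and $0\le i\le n$. Clearly $p_0$ is a model.

Write $p(C)=p_0(C)(1+\delta x_C)$ with $\delta>0$. Then $X\preceq Y$ means $x_X\le x_Y$. The signs of the $h$ forms (4) depend only on $x$. If they are nonnegative, then $p$ comes from a mass function for small $\delta$.

The knowledge-base entails $\top\preceq Z$. To see this, scale a model so that $x_\top=0$. If $x_Z<0$, then $x_f<0$ for all $f\in\Phi$. By (4) and induction, $x_{T_j}>0$ for all $j\ge1$. This contradicts $T_h\preceq\top$. So $\top\preceq Z$ is the lower bound of the tight answer to $(Z|\top)$.

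Every other entailed link $X\preceq Y$ follows from $PKB$ by transitivity. Suppose that it does not. Then $Y\ne Z$, since $Z$ is comparable only with $\top$ and the members of $F_n$. Let $x$ be $1$ on $X$ and on all concepts reachable from $X$ along the given links, and $0$ elsewhere. In each block, choose one $f$ whose sequence avoids $Y$. Add a large constant to $x$ on the union of these sequences. Now $PKB$ holds, the forms (4) are positive, and $x_X>x_Y$. So $X\preceq Y$ is not entailed.

Between comparable concepts, transitivity adds only the links $T_h\preceq T_0$ and $T_h\preceq L$.

*The number of premises.* Consider the first step of a derivation whose conclusion has the bound $\top\preceq Z$. Each bound in its nondegenerate premises either holds strictly at $p_0$, is a link of $PKB$, or is one of the added links. Suppose that the step has fewer than $(n+1)|\Phi|$ premises. Then there are $f$ and $i$ such that no premise concerns $f_i$ and $f_{i+1}$.

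Let $x$ be a large constant on $f_0,\dots,f_i$. Let it be $-1$ on all other terms of all sequences, including $Z$. Let it be $0$ on the remaining concepts other than $T_1,\dots,T_h$. Determine $x_{T_1},\dots,x_{T_h}$ by making the forms (4) vanish. Since $c>0$, a sufficiently large constant gives $x_{T_h}\le0$.

For small $\delta$, we obtain a mass function that satisfies all premises and violates $\top\preceq Z$. This is a contradiction. Hence $\kappa\ge(n+1)nqh=\Omega(w^{5/2}h)$. □

## 8 DISCUSSION

The three cases of Section 6.2 show three different causes of incompleteness. In Case 1, as in [8], partial sums have no names. In Case 2, they have names, but they are incomparable with the concept $S$ against which they must be measured. In Case 3, the information lies in differences of large quantities, and bounds on their ratios do not retain it. By Corollary 4.4, every class of taxonomies with unbounded premise number exhibits at least one of these causes.

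One may also allow rules to add deduced taxonomic formulas to $TKB$ at no cost. This does not affect Theorem 4.2 or Corollary 4.4. A small perturbation gives each widened knowledge-base of Section 6.2 a model with positive mass on every concept, so it entails no new taxonomic formula.

The results have three limits. First, intermediate results must be over conjunctive events, and the classification would change with disjunctions, as [8] indicates for family (c). Second, the lower bounds of Lemma 6.2 and Theorem 4.3 b) concern exact answers and assert no fixed error. Third, Theorem 4.3 shows that $w$ and $h$ cannot determine every premise number up to a constant factor. They do so when $w$ is bounded, in which case $\kappa=\Theta(h+1)$.

## 9 SUMMARY AND CONCLUSIONS

Over conjunctive events, a class of taxonomies admits globally complete inference rules with boundedly many premises exactly when its width and its branching depth are bounded. On every other class, such rules cannot even approximate the tight answers within any fixed error below $1$. For $h\ge1$, the premise number lies between $\Omega(\sqrt w+h)$ and $O(w^{5/2}h)$, and both extremes occur. Whether local deduction can be relied on for all probabilistic knowledge is thus determined by the shape of the taxonomy, before any probability is assessed.
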